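# Following an eigenvector through a bounded cluster of eigenvalues using snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The snapshot method approximates an eigenvector $x(p)$ of an analytic matrix $A(p)$ from the span of $x(p_0),\dots,x(p_{r-1})$. Hrobat and Nakatsukasa proved exponential convergence for general distributions of points, provided that the eigenvalue stays isolated on a sufficiently large complex ellipse. An avoided crossing with gap $\gamma$ can reduce such guarantees to $e^{-O(\gamma r)}$. We assume instead that the eigenvalue has gap $\gamma$ on the real interval and belongs to a cluster of $m$ eigenvalues whose projector is analytic and bounded on some fixed ellipse. With $L=\log(10/\gamma)$, we prove that exact snapshots at any $r$ distinct points give an error of at most $C\exp(-cr/L^{m-1})$. The constants depend on $m$, but not on $\gamma$, the points or the matrix size. For equispaced or Chebyshev points the rate $L^{-(m-1)}$ improves to $(\log L/L)^{m-1}$. In the worst case and up to constant factors, the first rate is optimal for extrapolation, and the second is optimal among all points fixed in advance. The upper bounds extend to tensor grids in several parameters. For Hermitian matrices we obtain rates polylogarithmic in $\gamma$ without an isolated cluster, as long as boundedly many eigenvalues lie within a fixed distance of the target.

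## 1. Introduction

Parametric PDEs, kernel methods and quantum models often require the solution of
$$A(p)x(p)=\lambda(p)x(p),\qquad A(p)\in\mathbb C^{n\times n},$$
for many values of $p$. A standard approach is to solve the problem at a few *snapshot points*, form the *snapshot matrix*
$$X=[x(p_0),\dots,x(p_{r-1})],$$
and search in its range for all other values of $p$. For a unit eigenvector, the best accuracy available in this way is
$$\operatorname{err}(p)=\|(I-XX^\dagger)x(p)\|.$$

Building on Guido, Kressner and Ricci [5], Hrobat and Nakatsukasa [8, §3] bound this error when $\lambda$ remains simple and isolated throughout a Bernstein ellipse $E_\rho$. Up to polynomial factors, they obtain $\rho^{-r}$ for Chebyshev points and $\rho^{-\sqrt r/2}$ for equispaced points. Their general result [8, Thm. 3.3] treats points with any limit distribution $\mu$. It gives asymptotically exponential convergence at $p_*$ if the logarithmic potential of $\mu$ satisfies
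$$\max_{\partial E_\rho}U^\mu<U^\mu(p_*).\tag{1.1}$$

These hypotheses are restrictive near an avoided crossing. The eigenvalues of $\frac12\left[\begin{smallmatrix}p&\gamma\\ \gamma&-p\end{smallmatrix}\right]$ are at least $\gamma$ apart for real $p$, but they collide at $p=\pm i\gamma$. One such collision forces $\log\rho\le\gamma$. The bounds above then require at least of the order of $\gamma^{-1}\log(1/\mathrm{tol})$ snapshots to guarantee accuracy $\mathrm{tol}$ on the whole interval.

In this work we show that the true dependence on $\gamma$ is polylogarithmic when a bounded number $m$ of eigenvalues interact, and we determine it. For one parameter, the worst-case error decays like $e^{-\beta r}$ with the following rates, where $L=\log(10/\gamma)$ and $\gamma$ is small.

| Snapshot points | Rate $\beta$, up to constant factors |
|---|---|
| any distinct points | at least $L^{-(m-1)}$ |
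| points that avoid a fixed subinterval | exactly $L^{-(m-1)}$ |
| equispaced or Chebyshev points | exactly $(\log L/L)^{m-1}$ |
| any points fixed in advance | at most $(\log L/L)^{m-1}$ |

Thus $O(L^{m-1}\log(1/\mathrm{tol}))$ snapshots suffice wherever they are placed, even if they all lie on one side of the crossing. Only one eigenvector is stored per point, and condition (1.1) is not needed. The setting of [8, Thm. 3.3] is the case $m=1$. Our results concern the range of $X$ for exact snapshots. We do not analyze rounding errors or the subsampled extraction step of [8].

The proof does not approximate $x(p)$ by polynomials. It works with Krylov determinants, which stay analytic where eigenvalues of the cluster collide.

Section 2 states the assumption and introduces these determinants. Section 3 proves the upper bounds, Section 4 proves the matching lower bounds, and Section 5 discusses related work.

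**Terminology.** We allow $d\ge1$ parameters and write $\Omega=[-1,1]^d$ and $E=E_\rho^d$. Here $E_\rho$ is the open ellipse with foci $\pm1$ and sum of semi-axes $\rho>1$. Norms are Euclidean or spectral.

- $D(q,\delta)$ is the closed polydisc with center $q$ and radius $\delta$.
- For a box $J\subset\Omega$ we put $J_\delta=\bigcup_{q\in J}D(q,\delta)$. We fix $\tau\in(0,1]$ with $\Omega_{2\tau}\subset E$.
- A *grid* is a nonempty finite set $Z_1\times\dots\times Z_d\subset\Omega$. Its *size* is $s=\min_\nu|Z_\nu|$. For $d=1$, a grid is any set of $r=s$ distinct points.
- The *mesh* $h$ of a grid is the largest length of an interval into which some $Z_\nu$ divides $[-1,1]$. We always have $s\ge1/h$. Equispaced and Chebyshev grids have $h\le\pi/(s-1)$.

## 2. Snapshot matrix for an eigenvalue in a cluster

**Assumption 2.1.** The maps $A,\Pi:E\to\mathbb C^{n\times n}$ are analytic, with $\|A(z)\|\le1$ and $\|\Pi(z)\|\le\kappa$. The matrix $\Pi(z)$ is a projector of rank $m$ that commutes with $A(z)$. The *cluster* consists of the $m$ eigenvalues of $A(z)$ on the range of $\Pi(z)$, counted with multiplicity.

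For real $p\in\Omega$, the target $\lambda(p)$ belongs to the cluster and depends continuously on $p$. Its distance from the other $m-1$ members is at least $\gamma\in(0,1]$. The vector $x(p)$ is a corresponding unit eigenvector in the range of $\Pi(p)$.

The bound on $A$ is a normalization. A projector $\Pi$ exists whenever a fixed contour separates $m$ eigenvalues from the others on the closure of $E$, as in the block assumption of [8, §2]. Members of the cluster may collide at nonreal parameters.

We write $L=\log(10/\gamma)>2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m,\rho,\kappa,d$ and may change from line to line.

We first continue the eigenpair to a very thin neighborhood of $\Omega$.

**Lemma 2.2.** *Under Assumption 2.1, let $C_1\ge1$ be a sufficiently large constant and put $\varepsilon=e^{-C_1L}\le\tau/6$. Then $\lambda$ extends analytically to a neighborhood of $\Omega_{3\varepsilon}$. On that neighborhood there are analytic matrices $P$ and $S$, commuting with $A$ and $\Pi$, such that $P=\Pi P$ is a rank-one projector and*
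$$AP=\lambda P,\qquad (A-\lambda I)S\,\Pi=\Pi-P,\qquad \|P\|,\|S\|\le C\gamma^{1-m}.$$

*Proof.* Let $\chi(z,\zeta)$ be the monic polynomial in $\zeta$ whose roots form the cluster. Its coefficients are bounded. They are analytic on $E$, being polynomials in the traces of $A^j\Pi$.

Fix $p\in\Omega$. On the circles of radii $\gamma/4$ and $3\gamma/4$ about $\lambda(p)$ we have $|\chi(p,\zeta)|\ge(\gamma/4)^m$. On the same circles, for $z\in D(p,4\varepsilon)$, Cauchy's estimate gives
$$|\chi(z,\zeta)-\chi(p,\zeta)|\le C\varepsilon<(\gamma/4)^m.$$
By Rouché's theorem, one root lies inside the smaller circle and all others lie outside the larger one. This root is analytic, and by continuity it equals $\lambda$ at the points of $\Omega$. The local extensions therefore agree on overlaps.

Write $\chi(z,\zeta)=(\zeta-\lambda(z))\chi_1(z,\zeta)$, so that $|\chi_1(z,\lambda)|\ge(\gamma/2)^{m-1}$. Put $P=\chi_1(z,A)\Pi/\chi_1(z,\lambda)$. This is the spectral projector for $\lambda$ within the cluster. Let $S$ be the polynomial
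$$\frac{1-\chi_1(z,\zeta)/\chi_1(z,\lambda)}{\zeta-\lambda}$$
evaluated at $\zeta=A$. The stated identities and bounds follow. ∎

By duality, $\operatorname{err}(p)$ is the largest value of $|a^*x(p)|$ over unit vectors $a$ with $a^*X=0$, and it is zero if there is no such vector. We fix such an $a$ until the end of Section 3.

For $1\le k\le m$, define the following exterior products of row vectors:
$$\omega_k=\bigwedge_{j=0}^{k-1}a^*\Pi A^j,\qquad \widetilde\omega_k=\bigwedge_{j=0}^{k-1}a^*(\Pi-P)A^j .$$
Thus $\omega_k$ is the vector of $k\times k$ minors of a Krylov matrix, and its norm is the volume spanned by the rows. We also put $\phi=a^*P$. On $\Omega$ we have
$$|a^*x|\le\min\{\|\phi\|,\|\omega_1\|\}.\tag{2.1}$$
The function $\omega_k$ is analytic on all of $E$, with $\|\omega_k\|\le\kappa^k$. The functions $\phi$ and $\widetilde\omega_k$ are only defined near $\Omega_{3\varepsilon}$.

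The next lemma is a quantitative form of the link between Krylov matrices and eigenvectors that underlies the Hautus observability test [7].

**Lemma 2.3.** *There is $M=e^{CL}$ such that, on $\Omega_{3\varepsilon}$, we have $\|\phi\|\le M$, $\|\widetilde\omega_k\|\le M$, $\widetilde\omega_m=0$, and*
$$\|\omega_k-\widetilde\omega_k\|\le M\|\phi\|\qquad(1\le k\le m),\tag{2.2}$$
$$\|\phi\|\,\|\widetilde\omega_k\|\le M\|\omega_{k+1}\|\qquad(1\le k<m).\tag{2.3}$$
*At the snapshot points, $\omega_k=\widetilde\omega_k$ for all $k$, and in particular $\omega_m=0$.*

*Proof.* The bounds on $\phi$ and $\widetilde\omega_k$ follow from Lemma 2.2. We have $\widetilde\omega_m=0$ because $\Pi-P$ has rank $m-1$. Corresponding rows of $\omega_k$ and $\widetilde\omega_k$ differ by $\phi A^j$, so multilinearity gives (2.2). The last claim follows because $\phi$ vanishes at the snapshot points.

To prove (2.3), put $b=a^*\Pi$. Subtracting $\lambda$ times each original row from the next one gives
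$$\omega_{k+1}=b\wedge\eta,\qquad \eta=\bigwedge_{j=0}^{k-1}b(A-\lambda I)A^j .$$
Let $y$ be a unit vector in the range of $P$. The rows of $\eta$ annihilate $y$. Hence the distance from $b$ to their span is at least $|by|=|a^*y|=\|\phi\|/\|P\|$, and so
$$\|\phi\|\,\|\eta\|\le\|P\|\,\|\omega_{k+1}\|.$$
Multiplying the rows of $\eta$ by $S$ produces the rows of $\widetilde\omega_k$. Therefore $\|\widetilde\omega_k\|\le\|S\|^k\|\eta\|$, which proves (2.3). ∎

## 3. Theoretical results

### 3.1. Interpolation and extrapolation

The function $\omega_m$ has many zeros and is analytic on a fixed domain, so it is exponentially small. We will transfer this smallness from $\omega_{k+1}$ to $\omega_k$, losing a factor $L$ in the exponent at each of the $m-1$ steps.

We start with two standard estimates. Recall Hadamard's three-circle theorem: for an analytic vector function $F$, the quantity $\log\max_{D(q,t)}\|F\|$ is convex in $\log t$. In several variables this follows by restriction to complex lines through $q$.

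**Lemma 3.1.** *Let $F$ be an analytic vector function with $\|F\|\le1$ on $E$, and let $q\in\Omega$.*

*(i) Suppose that $\|F\|\le e^{-N}$ on $D(q,\delta)$, where $N\ge0$ and $0<\delta\le\tau$. Then $\|F\|\le\exp(-cN/\log(2/\delta))$ on $\Omega_\tau$.*

*(ii) Let $0<\delta\le\tau/6$, let $J\subset\Omega$ be a box, and let $Y\subset J\cap D(q,\delta)$ be a grid with $j$ nodes in each direction. Suppose that $F=G$ on $Y$, where $G$ is analytic near $J_\varepsilon$. Then*
$$\|F\|\le C\varepsilon^{-dj}\max_{J_\varepsilon}\|G\|+C(3\delta/\tau)^j\qquad\text{on }D(q,2\delta).$$

*Proof.* (i) The three-circle theorem with radii $\delta,\tau,2\tau$ gives the bound on $D(q,\tau)$. This polydisc contains $D(q',\tau/2)$ for every $q'\in\Omega\cap D(q,\tau/2)$. Repeating the argument at $q'$ halves the exponent. At most $\lceil4/\tau\rceil$ repetitions reach any center in $\Omega$.

(ii) List the nodes in direction $\nu$ as $t_{\nu,0},\dots,t_{\nu,j-1}$, and put $t_{\nu,i}=q_\nu$ for $i\ge j$. Expanding the Cauchy kernel on the circles $|\zeta_\nu-q_\nu|=2\tau$ gives the Newton series
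$$F(z)=\sum_{\alpha\in\mathbb N_0^d}F_\alpha\prod_\nu\prod_{i<\alpha_\nu}(z_\nu-t_{\nu,i}),\qquad F_\alpha=\frac1{(2\pi \mathrm i)^d}\oint\frac{F(\zeta)\,d\zeta}{\prod_\nu\prod_{i\le\alpha_\nu}(\zeta_\nu-t_{\nu,i})}.$$
Here $\|F_\alpha\|\le2^d\tau^{-|\alpha|}$ and $|z_\nu-t_{\nu,i}|\le3\delta\le\tau/2$. The terms with some $\alpha_\nu\ge j$ therefore contribute at most $C(3\delta/\tau)^j$.

The remaining coefficients are divided differences on $Y$, so they can be computed from $G$. Integrate over the boundaries of the $\varepsilon$-neighborhoods of the sides of $J$. This bounds each such coefficient by $C\varepsilon^{-dj}\max_{J_\varepsilon}\|G\|$. Summing a geometric series completes the proof. ∎

The following lemma is the key step. It says that the small factor in (2.3) can switch from $\phi$ to $\widetilde\omega_k$ only where both are small.

**Lemma 3.2.** *Let $J\subset\Omega$ be a box, let $1\le k<m$, and put $c_2=4^{-d-1}$. There is a constant $C_2$ with the following property. If $N\ge C_2L$ and $\|\omega_{k+1}\|\le e^{-N}$ on $J_\varepsilon$, then at least one of these statements holds:*

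- *(A) $\|\phi\|\le e^{-c_2N}$ on $J_\varepsilon$;*
- *(B) $\|\widetilde\omega_k\|\le e^{-c_2N}$ on $J_\varepsilon$;*
- *(C) $\|\omega_k\|\le e^{-c_2N}$ on $D(q,\varepsilon)$ for some $q\in J$.*

*Proof.* Put $u=\log(\|\phi\|/M)$ and $v=\log(\|\widetilde\omega_k\|/M)$. These functions are nonpositive on $\Omega_{3\varepsilon}$ and satisfy the sub-mean value inequality on polydiscs. By (2.3), $u+v\le-N$ on $J_\varepsilon$.

Fix $q\in J$. One of the two functions, say $u$, has mean at most $-N/2$ over $D(q,\varepsilon)$. For $z\in D(q,\varepsilon)$ we have
$$D(q,\varepsilon)\subset D(z,2\varepsilon)\subset\Omega_{3\varepsilon}.$$
Averaging over $D(z,2\varepsilon)$ gives $u(z)\le-4^{-d}N/2=-2c_2N$.

Let $J^u$ be the set of $q\in J$ such that $u\le-2c_2N$ throughout $D(q,\varepsilon)$, and define $J^v$ in the same way. These sets are closed, and we have shown that they cover $J$. Choose $C_2$ so that $M+M^2\le e^{c_2N}$.

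If $J^u=J$ we obtain (A), and if $J^v=J$ we obtain (B). Otherwise the two sets have a common point $q$, because $J$ is connected. On $D(q,\varepsilon)$, inequality (2.2) then gives $\|\omega_k\|\le(M+M^2)e^{-2c_2N}$, which implies (C). ∎

**Theorem 3.3.** *Under Assumption 2.1, let the snapshot points form any grid of size $s$ and mesh $h$. Then, for every $p_*\in\Omega$,*
$$\operatorname{err}(p_*)\le C\exp\Big(-\frac{c\,s}{L^{m-1}}\Big)\tag{3.1}$$
*and*
$$\operatorname{err}(p_*)\le CL\exp\Big(-\frac ch\Big(\frac{\log L}{L}\Big)^{m-1}\Big).\tag{3.2}$$
*The constants depend only on $m,\rho,\kappa,d$.*

*Proof.* We always apply Lemma 3.1 and the three-circle theorem to $F=\kappa^{-k}\omega_k$.

Put $\delta_0=\tau/6$. By the pigeonhole principle in each coordinate, some polydisc $D(q^0,\delta_0)$ with $q^0\in\Omega$ contains a subgrid with $s_0\ge cs$ nodes in each direction. The function $\omega_m$ vanishes on it. Lemma 3.1(ii) with $G=0$, followed by Lemma 3.1(i), gives
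$$\|\omega_m\|\le Ce^{-cs}\qquad\text{on }\Omega_\tau.\tag{3.3}$$
For $m=1$ both bounds now follow from (2.1). We assume $m\ge2$.

**Proof of (3.1).** Suppose that $\|\omega_{k+1}\|\le e^{-N}$ on $\Omega_\varepsilon$ and that $C_3L\le N\le s_0$, where $C_3\ge C_2$ is a large constant. Apply Lemma 3.2 with $J=\Omega$. We claim that either (A) holds or
$$\|\omega_k\|\le e^{-\theta N/L}\qquad\text{on }\Omega_\varepsilon,\tag{3.4}$$
where $\theta\in(0,1)$ is a constant.

In case (C), Lemma 3.1(i) gives $\|\omega_k\|\le Ce^{-cN/L}$ on $\Omega_\tau$, since $\log(2/\varepsilon)\le CL$.

In case (B), put
$$j=\Big\lfloor\frac{c_2N}{2dC_1L}\Big\rfloor,\qquad\text{so that}\qquad \varepsilon^{-dj}\le e^{c_2N/2}\quad\text{and}\quad \frac{cN}{L}\le j\le \frac NL.\tag{3.5}$$
Since $j\le s_0$ and $\omega_k=\widetilde\omega_k$ at the snapshot points, Lemma 3.1(ii) gives
$$\|\omega_k\|\le Ce^{-c_2N/2}+C2^{-j}\qquad\text{on }D(q^0,2\delta_0).$$
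Lemma 3.1(i) again yields $\|\omega_k\|\le Ce^{-cN/L}$ on $\Omega_\tau$. In both cases the prefactor is absorbed by halving $c$, because $N/L\ge C_3$. This proves the claim.

We may assume that $s/L^{m-1}$ exceeds a large constant, since otherwise (3.1) follows from $\operatorname{err}\le1$. By (3.3) we can start with $\|\omega_m\|\le e^{-N_m}$, where $N_m=cs\le s_0$. Put $N_k=(\theta/L)^{m-k}N_m$. Then $N_2\ge C_3L$, so the claim applies for $k=m-1,\dots,1$ until (A) occurs. Consequently, throughout $\Omega_\varepsilon$,
$$\text{either}\quad\|\phi\|\le e^{-c_2N_1}\quad\text{or}\quad\|\omega_1\|\le e^{-N_1}.\tag{3.6}$$
Now (2.1) gives (3.1).

**Proof of (3.2).** For bounded $L$ this follows from (3.1), so we assume that $L$ is large. Put $\delta=L^{-1/2}$ and $J=\Omega\cap D(p_*,\delta/2)$. Then
$$\varepsilon\le\delta\le\tau/6,\qquad 3\delta/\tau\le L^{-1/4},\qquad J_\varepsilon\subset D(q,2\delta)\quad\text{for all }q\in J.$$
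Suppose that $\|\omega_{k+1}\|\le e^{-N}$ on $J_\varepsilon$ with $C_3L\le N\le1/h$, and apply Lemma 3.2.

In case (C), use the three-circle theorem with radii $\varepsilon,2\delta,2\tau$. Since
$$\frac{\log(\tau/\delta)}{\log(2\tau/\varepsilon)}\ge\frac{c\log L}{L},$$
we obtain $\|\omega_k\|\le C\exp(-cN\log L/L)$ on $J_\varepsilon$.

In case (B), take $j$ from (3.5). Each side of $J$ contains at least
$$\frac{\delta}{2h}-1\ge \frac N{2\sqrt L}-1\ge j$$
nodes. Lemma 3.1(ii) with $q=p_*$ gives $\|\omega_k\|\le Ce^{-c_2N/2}+CL^{-j/4}$ on $J_\varepsilon$.

After adjusting $\theta$ and $C_3$, we conclude that either (A) holds or
$$\|\omega_k\|\le\exp(-\theta N\log L/L)\qquad\text{on }J_\varepsilon.$$
Put $N_m=c/h$, with $c$ small, and $N_k=(\theta\log L/L)^{m-k}N_m$. If $N_2\ge C_3L$, we descend from (3.3) as before and obtain (3.6) on $J_\varepsilon$, which proves (3.2). Otherwise $N_1<\theta C_3\log L$. In that case the right-hand side of (3.2) is at least $1$ for a small enough $c$. ∎

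Since (3.1) allows all snapshot points to lie in a subinterval, it covers extrapolation, and hence the time-dependent problems of [8].

**Remark 3.4 (explicit constants for $m=d=1$).** Suppose, as in [8], that $x$ is analytic with $\|x\|\le\kappa_\rho$ on $E_\rho$. Let $g$ be the Green function of $E_\rho$. The function $(I-XX^\dagger)x$ vanishes at the snapshot points. Dividing it by the corresponding Blaschke product, a classical device in optimal recovery [2], gives
$$\|(I-XX^\dagger)x(p_*)\|\le\kappa_\rho\exp\Big(-\sum_i g(p_*,p_i)\Big).$$
For a limit distribution $\mu$, the rate is at least $\int g(p_*,t)\,d\mu(t)>0$. This integral is never smaller than the rate $U^\mu(p_*)-\max_{\partial E_\rho}U^\mu$ obtained in [8]. Indeed, $U^\mu-\int g(\cdot,t)\,d\mu(t)$ is harmonic in $E_\rho$ and has boundary values $U^\mu$.

### 3.2. Hermitian matrices without an isolated cluster

The target may meet different eigenvalues in different parts of $\Omega$, so that no small cluster is isolated everywhere. For Hermitian matrices it is enough to count nearby eigenvalues at real parameters.

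**Theorem 3.5.** *Let $A$ be analytic on $E$ with $\|A\|\le1$, and Hermitian on $\Omega$. Let $\lambda(p)$ be a continuous simple eigenvalue at distance at least $\gamma\in(0,1]$ from the rest of the spectrum. Suppose that, for some $\Delta\in(0,1]$ and all $p\in\Omega$, at most $m$ eigenvalues lie in $[\lambda(p)-\Delta,\lambda(p)+\Delta]$, counted with multiplicity. Then, for every grid and every $p_*\in\Omega$, the bound (3.2) holds, and*
$$\operatorname{err}(p_*)\le C\exp(-c\,s/L^{K}).\tag{3.7}$$
*Here $c$, $C$ and $K$ depend only on $m,\Delta,\rho,d$.*

*Proof.* Divide $\Omega$ into $n_0^d$ congruent cubes. Choose $n_0=n_0(m,\Delta,\rho,d)$ so large that, for each center $q$, the set $q+n_0^{-1}E_2^d$ lies in $E$ and $\|A(z)-A(q)\|\le\Delta/(4m)$ on it.

One of the $m$ annuli
$$k\Delta/m<|\zeta-\lambda(q)|<(k+1)\Delta/m,\qquad 0\le k<m,$$
contains no eigenvalue of $A(q)$. On its middle circle, the resolvent of $A(z)$ has norm at most $4m/\Delta$. The Riesz projector of this circle is analytic, has rank at most $m$, and has norm at most $4m$. After rescaling, Assumption 2.1 therefore holds on each cube, and we may use the same $\varepsilon$ on all of them.

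The rescaled mesh is at most $n_0h$, so Theorem 3.3 gives (3.2). If the cube containing $p_*$ has no snapshot point, then $h\ge2/n_0$ and (3.2) is trivial.

To prove (3.7), we record two consequences of Assumption 2.1. First, (3.6), the identity $\phi=\omega_1P$ and the bound $\|\phi\|\le M$ give
$$\|\phi\|\le\exp(CL-cs/L^{m-1})\qquad\text{on }\Omega_\varepsilon.\tag{3.8}$$
Second, without any snapshot points, for $q\in\Omega$ we have
$$\|\phi\|\le e^{-N}\ \text{ on }D(q,\varepsilon)\quad\Longrightarrow\quad\|\phi\|\le\exp(CL-cN/L^m)\ \text{ on }\Omega_\varepsilon.\tag{3.9}$$

To see (3.9), we may assume that $N/L^{m+1}$ is large. By Lemma 2.3, $\|\omega_m\|\le Me^{-N}$ on $D(q,\varepsilon)$. Lemma 3.1(i) then gives $\|\omega_m\|\le e^{-cN/L}$ on $\Omega_\tau$. Now repeat the descent (3.4). Snapshot points were used there only in case (B). In that case, (2.2) and the present hypothesis show that $\omega_k$ is small on $D(q,\varepsilon)$, so we can argue as in case (C).

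One of the cubes contains a subgrid of size at least $s/n_0$, and we apply (3.8) there. Any other cube is reached in at most $n_0-1$ steps between cubes that share a point. Near a shared point the two functions $\phi$ agree, because $P$ is the spectral projector of a simple eigenvalue of $A$. Applying (3.9) at each step gives
$$\operatorname{err}(p_*)\le\exp(CL-cs/L^{mn_0-1}).$$
Since $\operatorname{err}\le\operatorname{err}^{1/L}$, we obtain (3.7) with $K=mn_0$. ∎

For example, the counting hypothesis holds with $m\le R^2/\Delta^2$ whenever $\|A(p)\|_F\le R$ and $|\lambda(p)|\ge2\Delta$ on $\Omega$.

## 4. Lower bounds

We now show that neither rate in Theorem 3.3 can be improved. We take $d=1$. Families that depend on one coordinate give the same conclusion for tensor grids.

The construction uses the commuting pencils of Owusu, Wagh and Yuzbashyan [10]. We give them geometrically spaced poles, in the spirit of Newman's approximation of $|x|$ [9], and we verify all the properties that we need.

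For $T\ge4$ and $1\le j\le m$, put
$$\xi_j=T^j,\qquad \sigma_j(w)=\frac w{w+\xi_j},\qquad v_j(w)=\frac{\sqrt{\xi_j}}{w+\xi_j},\qquad \psi=\sum_j\sigma_j,$$
and let $v(w)$ be the column vector with entries $v_j(w)$. For $t\in\mathbb R^m$, let $H_t(u)=u\operatorname{diag}(t)+G_t$, where $G_t$ is the real symmetric matrix with entries
$$(G_t)_{ij}=\frac{(t_i-t_j)\sqrt{\xi_i\xi_j}}{\xi_i-\xi_j}\quad(i\ne j),\qquad (G_t)_{ii}=\sum_{j\ne i}\frac{(t_j-t_i)\xi_i}{\xi_i-\xi_j}.$$
For $i\ne j$ we have $\sigma_jv_i=(\xi_iv_i-\sqrt{\xi_i\xi_j}\,v_j)/(\xi_i-\xi_j)$. It follows that
$$H_t(\psi(w))\,v(w)=\Big(\sum_jt_j\sigma_j(w)\Big)v(w).\tag{4.1}$$
We write $H$ and $G$ for the choice $t=(1,\dots,m)$. The norm of $G$ is bounded in terms of $m$ alone.

**Lemma 4.1.** *(i) For real $u$, the largest eigenvalue of $H(u)$ is simple, with gap at least $T^{-m/2}$. If $u=\psi(w)$ with $w=0$ or $w<-\xi_m$, its eigenvector is $v(w)$.*

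*(ii) Let $f$ be a real rational function that is finite at infinity and has poles only at the points $-\xi_j$. Then there is a real matrix polynomial $\Phi$ with $\Phi(\psi(w))v(w)=f(w)v(w)$. For $U\ge4\|G\|$,*
$$\max_{|u|\le U}\|\Phi(u)\|\le2m\sup_{|\psi(w)|=U}|f(w)|.$$

*Proof.* (i) The off-diagonal entries of $H(u)$ are at least $T^{-m/2}$. By the Perron–Frobenius theorem, the largest eigenvalue $\mu$ has a positive unit eigenvector $\hat v$. For a real unit vector $y\perp\hat v$, Lagrange's identity gives
$$\mu-y^THy=\sum_{i<j}\frac{H_{ij}}{\hat v_i\hat v_j}(y_i\hat v_j-y_j\hat v_i)^2\ge T^{-m/2}.$$
For the stated values of $w$, the eigenvector $v(w)$ has entries of one sign, so it is a multiple of $\hat v$.

(ii) By partial fractions, $f=\sum_jf_j(\sigma_j)$ with real polynomials $f_j$. Put $\Phi(u)=\sum_jf_j(H_{e_j}(u))$, where $e_j$ is the $j$th coordinate vector. The eigenvector relation follows from (4.1).

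For $|u|=U$, the matrix $H(u)/u$ is within $1/4$ of $\operatorname{diag}(1,\dots,m)$. Integrating its resolvent over circles of radius $1/2$ shows that its eigenvalues are simple and that their projectors have norm at most $2$.

For all but finitely many $u$, the equation $\psi(w)=u$ has $m$ distinct finite solutions. The corresponding vectors $v(w)$ form a scaled Cauchy matrix, so they are an eigenbasis of $H(u)$. Thus $\Phi(u)$ is the sum of these projectors with coefficients $f(w)$. Continuity and the maximum principle complete the proof. ∎

**Theorem 4.2.** *Fix $m\ge2$, $\rho>1$, $\kappa>1$ and $\ell_0\in(0,1]$. There are positive constants $c,C,\gamma_0$, depending only on these data, such that the following holds for $0<\gamma\le\gamma_0$ and any $r\ge1$ distinct snapshot points in $[-1,1]$. Call a family admissible if it satisfies Assumption 2.1 with $n=m+1$, is real symmetric on $[-1,1]$, and has $\lambda$ as its largest eigenvalue.*

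*(a) If $p_*\in[-1,1]$ is at distance at least $\ell_0$ from all snapshot points, then some admissible family has*
$$\operatorname{err}(p_*)\ge c\exp(-Cr/L^{m-1}).$$

*(b) Without any condition on the points, there are $p_*\in[-1,1]$ and an admissible family with*
$$\operatorname{err}(p_*)\ge L^{-C}\exp\big(-Cr(\log L/L)^{m-1}\big).$$

*Proof.* Fix $p_*\in[-1,1]$ different from the snapshot points, and fix $\ell\in[L^{-m},1]$. Put
$$T=\gamma^{-1/m},\qquad u_*(z)=\frac{2m(z-p_*)^2}{\ell^2},\qquad U=\frac{C_0}{\ell^2},\qquad\vartheta=\frac{\log(2U)}{\log(T/2)}.$$
The constant $C_0\ge\max\{3m,4\|G\|\}$ is chosen so that $|u_*|\le U$ on $E_\rho$. For small $\gamma_0$ we have $T\ge6$ and $\vartheta\le1$.

Call $p_i$ *far* if $|p_i-p_*|\ge\ell$, and *near* otherwise. Define
$$R=\sum_i\log\Big(1+\frac{2C_0}{|p_i-p_*|^2}\Big)\ge r,\qquad R'=\sum_{\text{near}}\log\frac{\rho+1}{|p_i-p_*|}.$$

**Step 1: a rational function that vanishes at the far points.** On $(-\infty,-\xi_m)$, the function $\psi$ increases from $m$ to $\infty$, and $\sigma_m$ is its largest term. For a far point, $u_i=u_*(p_i)\ge2m$. Hence there is $w_i<-\xi_m$ with $\psi(w_i)=u_i$, and
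$$|w_i+\xi_m|=\frac{\xi_m}{\sigma_m(w_i)-1}\le\frac{2m\xi_m}{u_i}.\tag{4.2}$$
Put $n_{m-1}=\lceil R/\log(T/2)\rceil$ and $n_{k-1}=\lceil\vartheta n_k\rceil$ for $2\le k<m$. All these integers are at most $2R$. Define
$$f(w)=\prod_{\text{far}}\frac{1-w/w_i}{1+w/\xi_m}\ \prod_{j=1}^{m-1}(1+w/\xi_j)^{-n_j}.$$
Then $f(0)=1$ and $f(w_i)=0$.

Suppose that $|\psi(w)|=U$. Then $|\sigma_k(w)|\ge3$ for some $k$, which forces $\frac34\xi_k\le|w|\le\frac32\xi_k$. It follows that $|\sigma_j(w)|\le\frac32$ for $j\ne k$, and so $|\sigma_k(w)|\le\frac32U$. Therefore
$$|1+w/\xi_j|^{-1}\le\begin{cases}2/T,&j<k,\\ 2U,&j=k,\\ e^{3/T},&j>k.\end{cases}$$

If $k=m$, then by (4.2) the factor belonging to a far point has modulus at most
$$1+\frac{|w_i+\xi_m|}{|w+\xi_m|}\le1+\frac{4mU}{u_i}=1+\frac{2C_0}{|p_i-p_*|^2}.$$
Hence $\log|f(w)|\le R-n_{m-1}\log(T/2)\le0$.

If $k<m$, each such factor has modulus at most $e^{5/T}$, and
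$$\log|f(w)|\le \frac{CR}T+n_k\log(2U)-\log(T/2)\sum_{j<k}n_j .$$
For $k>1$, the last two terms have a nonpositive sum by the choice of $n_{k-1}$. For $k=1$, their sum is
$$n_1\log(2U)\le R\vartheta^{m-1}+m\log(2U).$$
Since $1/T\le C\vartheta^{m-1}$, Lemma 4.1(ii) gives
$$\max_{|u|\le U}\|\Phi(u)\|\le \mathcal M:=2m(2U)^m\exp(CR\vartheta^{m-1}).$$

**Step 2: the matrix family.** Let $\hat v(p)$ be a unit leading eigenvector of $H(u_*(p))$. For a small constant $\beta\in(0,1)$, define the real vector polynomial $b$ by
$$b(z)^T=\frac\beta{\mathcal M}\Big(\prod_{\text{near}}\frac{z-p_i}{\rho+1}\Big)\hat v(p_*)^T\Phi(u_*(z)).$$
Then $\|b\|\le\beta$ on $E_\rho$. By Lemma 4.1,
$$b(p_i)^T\hat v(p_i)=0\quad\text{for all }i,\qquad |b(p_*)^T\hat v(p_*)|=\beta e^{-R'}/\mathcal M.\tag{4.3}$$

Let $B(z)=c\ell^2H(u_*(z))$, with $c$ chosen so that $\|B\|\le1/8$ on $E_\rho$. Put
$$y=\begin{bmatrix}b\\-1\end{bmatrix},\qquad W=I-\frac{2yy^T}{y^Ty},\qquad A=W\begin{bmatrix}B&0\\0&-\frac14\end{bmatrix}W,\qquad \Pi=W\begin{bmatrix}I_m&0\\0&0\end{bmatrix}W .$$
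We have $W^2=I$, and $W$ is real symmetric on $[-1,1]$. Since $W=\operatorname{diag}(I_m,-1)+O(\beta)$, we can choose $\beta$ so that $\|W\|^2\le\min\{\kappa,2\}$ on $E_\rho$.

On $[-1,1]$, the largest eigenvalue of $A$ has gap at least $c\ell^2\gamma^{1/2}$. This is at least $\gamma$ when $\gamma_0$ is small, so the family is admissible.

The leading eigenvector is $x=W\left[\begin{smallmatrix}\hat v\\0\end{smallmatrix}\right]$, and its last entry is $2b^T\hat v/(1+b^Tb)$. By (4.3), the last row of $X$ is zero. Therefore
$$\operatorname{err}(p_*)\ge c\,\ell^{2m}\exp(-CR\vartheta^{m-1}-R').\tag{4.4}$$

**Step 3: the choice of $\ell$ and $p_*$.** For (a), take $\ell=\ell_0$. Then $R'=0$, $R\le Cr$ and $\vartheta\le C/L$, so (4.4) gives the claim.

For (b), take $\ell=L^{-m}$, so that $\vartheta\le C\log L/L$. Averaged over $p_*\in[-1,1]$, the quantity $R$ is at most $Cr$, and $R'$ is at most $Cr\ell\log(2/\ell)$. Hence some $p_*$ satisfies
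$$R\vartheta^{m-1}+R'\le Cr(\log L/L)^{m-1},$$
and (4.4) again gives the claim. ∎

The families in Theorem 4.2 depend on the snapshot points. The theorem therefore says nothing about points chosen adaptively from $A$.

**Remark 4.3.** The exponent $K$ in Theorem 3.5 must depend on $\Delta$. As $T\to\infty$, the eigenvalues of $H(u)$ approach the numbers $ju-j(j-1)/2$, uniformly in real $u$. The third largest of these is at least $1/2$ below the largest. For small $\gamma$, the families in Theorem 4.2(a) therefore have at most two eigenvalues within a fixed distance $\Delta$ of the target, where $\Delta$ depends on $m$. Yet they require $K\ge m-1$, and $m$ is arbitrary.

## 5. Related results

The closest work is [8]. Its authors remark that equispaced snapshots show no Runge phenomenon in practice and behave much like Chebyshev snapshots. Theorems 3.3 and 4.2 confirm this: under Assumption 2.1, both choices attain the best worst-case rate available to points fixed in advance, up to a constant factor.

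Sirković and Kressner [12] proved exponential convergence for Chebyshev snapshots of a simple smallest eigenvalue, on an ellipse determined by the gap. Srivastava [13] bounds Kolmogorov widths through a radius of analyticity proportional to the gap. Both [8] and [13] note that internal gaps play no role if the whole invariant subspace of an isolated cluster is stored. Our bounds concern one stored vector per point, and Theorem 3.5 needs no isolated cluster. For a one-parameter elliptic source problem, Hannukainen and Toresen [6] prove subexponential convergence for very general points and exponential convergence for structured ones.

In physics the snapshot method is known as eigenvector continuation [3]. Its convergence beyond branch points of the eigenvector has been observed there and studied through series expansions [1, 11]. Garrigue and Stamm [4] prove bounds in the perturbative regime for spaces spanned by derivatives. We are not aware of an earlier bound for snapshots of a single eigenvector at arbitrary points that is polylogarithmic in the gap, or of matching lower bounds.
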